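# Almost Every Transformer Is Universal under Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing universality theorems for prompt tuning on sequences design a transformer for the purpose, and its size grows with the sequence length. We show that no design is needed. We use the model of Hu et al. (2025): softmax attention, ReLU feed-forward layers, a linearly growing positional encoding and no normalization. Fix any standard shape with at least two heads, head size at least two and at least seven layers. For Lebesgue-almost every choice of weights, the following hold up to an output shift that does not depend on the task.

1. The frozen network approximates every Lipschitz sequence-to-sequence function, for every length $L$, to error $\epsilon$ in $L^2$, with $O(\epsilon^{-dL})$ tuned tokens of dimension $d$.
2. It memorizes any $N$ sequences exactly with $O(NL)$ tuned tokens, and $NL$ are necessary.
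3. The prompt is an affine function of samples of the target, and its bit length is optimal up to a logarithm.

The tuned tokens follow polynomially many fixed ones, and the shift cannot be omitted. The main step shows that a prompt supplied only at the input can reprogram every head in every layer of a generic network.

## 1 Introduction

We study what a soft prompt can make a *given* transformer compute. Prompt tuning (Lester et al., 2021) adapts a model whose weights were chosen by someone else. A theory of its power should therefore apply to weights that the theorist does not choose.

**Definition 1.1 (Prompt Tuning).** Let $\tau$ be a frozen transformer, $P\in\mathbb R^{d\times L_p}$ a soft prompt and $X\in[0,1]^{d\times L}$ an input. Write $\tau_P(X)$ for the last $L$ columns of $\tau([P,X])$. Prompt tuning selects $P$ so that $\tau_P$ fits a dataset, or is close to a target function in the distance
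$$d_\alpha(f,g)=\Big(\int\|f(X)-g(X)\|_\alpha^\alpha\,dX\Big)^{1/\alpha},\qquad 1\le\alpha<\infty .$$

Wang et al. (2023) and Hu et al. (2025) prove that for each $L$ and $\epsilon$, *some* transformer approximates all Lipschitz targets in this way. That transformer stores every discretized target in its weights, and the prompt selects one. Its size is doubly exponential in $dL$.

For arbitrary weights, the known results on sequences are negative. One layer fails on a dataset with two examples (Wang et al., 2023). Tokens of bounded norm carry bounded information at any depth (Meyer et al., 2025). Hu et al. (2025, Appendix I) argue from a one-layer calculation that prompts can only rearrange what a model already knows. This leaves three questions.

**Question 1.** Is prompt universality special to designed weights, or does a typical transformer of fixed size have it?

**Question 2.** How many tuned tokens does a typical transformer need to memorize a dataset?

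**Question 3.** Is prompt tuning information-efficient? Hu et al. (2025, Appendix A.2) leave this open.

**Contributions.** We answer these questions for almost every transformer of an admissible shape (Assumption 2.1).

- **Universality.** A single network is universal for all lengths and accuracies at once (Theorem 2.2). Token dimension four and depth seven already suffice.
- **Memorization.** Exact memorization of $N$ sequences takes $\Theta(NL)$ tuned tokens (Theorem 2.3). The data need not be in general position, and sequences may share tokens.
- **Efficiency.** The prompt is obtained without optimization, and its bit length matches the metric entropy of the target class up to a logarithm (Theorem 3.1).

In all three results, one vector is subtracted from every output token. It depends only on the weights and the prompt length. Without it, universality fails on an open set of weights (Proposition 2.1).

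**Organization.** Section 2 treats universality and capacity, Section 3 treats efficiency, and Section 4 concludes. Appendix A discusses related work and limitations. Appendices B–E contain complete proofs.

**Notations.** Tokens are columns, $\mathbf 1$ is the all-ones vector, $e_i$ is a standard basis vector and $A^+$ is the pseudoinverse. The norms $\|\cdot\|_\alpha$ and $\|\cdot\|_{\max}$ are entrywise, and $\|\cdot\|$ is Euclidean. The letter $C$ denotes large constants that depend only on $\tau$. Constants $C'$ may also depend on $L$, $\alpha$ and the Lipschitz constant. Both may change between occurrences.

## 2 Statistical Limits for Generic Weights: Universality and Capacity

**Overview of Our Results.** Theorem 2.1 shows that a prompt can load a separate instruction into each attention head. Lemma 2.1 gives instructions that recognize a token together with its context and return any prescribed vector. Universality and memorization follow from these two statements.

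**Comparing with Prior Works.**

| Work | Weights | What is tuned | Input | Network size |
|---|---|---|---|---|
| Wang et al. (2023), Hu et al. (2025) | designed | prompt | sequence | grows with $L$ and $1/\epsilon$ |
| Petrov et al. (2024a) | designed | prefix in every layer | sequence | depth linear in $L$ |
| Hsu and Lai (2026) | generic | prompt | one token | width exceeds input dimension |
| This work (with output shift) | generic | prompt | sequence | independent of $L$ and $\epsilon$ |

**Technical Overview.** The same prompt tokens enter every head. They also attend to one another and pass through feed-forward layers that we do not control. Four ideas handle these difficulties.

- **Linearization.** After a long prompt, the positional encoding places the input far out along a ray. We put the prompt near the same point. Each feed-forward layer then acts as one invertible affine map.
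- **Addressing.** All queries of a head are now nearly parallel, so the head ranks tokens by one linear functional. Distinct points of a sphere maximize distinct functionals. We use this to give each head a private table of tokens, even when there are many more heads than dimensions.
- **Shielding.** A table must survive until its own layer. We add zero-valued tokens to the earlier tables. These absorb the attention of the waiting tables, while the input ignores them.
- **Erasing.** Far along the ray, attention among input tokens saturates and passes almost no context. We program earlier heads to cancel the keys of one later head to accuracy $o(1/L_p)$. That head then averages the input.

### 2.1 Preliminaries and Problem Setup

The transformer adds $(j-1)\mathbf 1$ to column $j$ of $[P,X]$ and applies $D$ layers. Each layer has $h$ heads of size $s$, and $\ell(a)$ denotes the layer of head $a$. Layer $\ell$ first applies
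$$z_i\mapsto z_i+\sum_{\ell(a)=\ell}W_O^a\sum_j \operatorname{Softmax}_j\big(\langle W_K^az_j,W_Q^az_i\rangle\big)\,W_V^az_j,$$
where $W_Q^a,W_K^a,W_V^a\in\mathbb R^{s\times d}$ and $W_O^a\in\mathbb R^{d\times s}$. It then applies to each token the $r$-neuron map
$$F_\ell(z)=z+W^{(2)}_\ell\operatorname{ReLU}(W^{(1)}_\ell z+b^{(1)}_\ell)+b^{(2)}_\ell .$$
This is the class $\mathcal T^{h,s,r}$ of Hu et al. (2025), with their positional encoding. The index $j$ runs over the tokens *visible* from $i$. These are all tokens in their unmasked model. We also treat the masked model, where $j\le i$.

**Assumption 2.1 (Admissible Shape).** Let $2\le s\le d/2$, and put
$$m=\max\Big\{2,\Big\lceil \frac d{h(s-1)}\Big\rceil\Big\},\qquad m'=\Big\lceil\frac d{hs}\Big\rceil .$$
We assume $D\ge 2m+m'+2$. In the masked model only, we also assume $Dh+s\le d$.

For the standard shape $d=hs$ with $h,s\ge2$, the depth condition is $D\ge7$. There is no condition on $r$. Single-head networks are allowed at larger depth.

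We call $\tau$ *generic* if its shape is admissible and its weights avoid the Lebesgue null set specified in Appendix B. This set does not depend on $L$, the accuracy or the data. Any weights of admissible shape become generic with probability one after arbitrarily small Gaussian noise.

For each generic $\tau$ and each large $L_p$, Appendix C defines a *default prompt* in $\mathbb R^{d\times L_p}$ and a *shift* $\theta\in\mathbb R^d$. Both depend only on $\tau$ and $L_p$. A prompt is **$n$-tuned** if it differs from the default only in its last $n$ columns. In $\tau_P-\theta$, the shift is subtracted from every column.

**Definition 2.1 (Target Function Class).** For $\Lambda>0$, the class $\mathcal F_\Lambda$ consists of the maps $f:[0,1]^{d\times L}\to[0,1]^{d\times L}$ that are $\Lambda$-Lipschitz in $\|\cdot\|_\alpha$. In the masked model we require column $k$ of $f(X)$ to depend only on the first $k$ columns of $X$.

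### 2.2 A Soft Prompt Reprograms Every Head

We first absorb the feed-forward layers into a change of coordinates. Set $u_1=\mathbf 1$ and $M_1=I$. For a head $a$ in layer $\ell$, define the *effective weights*
$$Q_a=W_Q^aM_\ell,\quad K_a=W_K^aM_\ell,\quad V_a=W_V^aM_\ell,\quad O_a=M_\ell^{-1}W_O^a .$$
Continue with
$$u_{\ell+1}=u_\ell+\sum_{\ell(a)=\ell}O_aV_au_\ell,\qquad M_{\ell+1}=(I+W_\ell^{(2)}\chi_\ell W_\ell^{(1)})M_\ell,$$
where the diagonal $0/1$ matrix $\chi_\ell$ marks the positive entries of $W_\ell^{(1)}M_\ell u_{\ell+1}$.

For $q\in\mathbb R^s$ with $q_s\ne0$, let $\Gamma(q)=[I_{s-1},\,-q_{1:s-1}/q_s]$, so that $\Gamma(q)q=0$. The *base query* and the *read matrix* of head $a$ are
$$q_a=Q_au_{\ell(a)},\qquad A_a=\Gamma(q_a)Q_a\in\mathbb R^{(s-1)\times d}.$$

We divide the layers into consecutive stages: $m$ *quantizing* layers, one *tagging* layer, $m$ *erasing* layers, one *averaging* layer, $m'$ *decoding* layers, and the rest. Let $t$ be the first head of the tagging layer and $c$ the first head of the averaging layer.

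**Definition 2.2 (Program).** A program starts from the states $z_k=X_{:,k}+(k-1)\mathbf 1$. Layer $\ell$ adds $\sum_{\ell(a)=\ell}O_a\phi_a(k)$ to $z_k$, where $\phi_a(k)\in\mathbb R^s$ is defined as follows.

- Each erasing head is *linear*: $\phi_a(k)=T_aA_az_k$, with the fixed matrices $T_a$ of Lemma B.4.
- Head $c$ *averages*: $\phi_c(k)$ is the mean of $V_cz_j$ over the input tokens $j$ visible from $k$.
- Every other head is a *lookup*. It has finitely many freely chosen centers $\kappa_i\in\mathbb R^{s-1}$ and values $v_i\in\mathbb R^s$. It returns the value of a center nearest to $A_az_k$.

The output is $\operatorname{out}(X)=M_{D+1}[z_1,\dots,z_L]$, taken after layer $D$. The program has *margin $\gamma$ on $X$* if, in every lookup and for every $k$, the nearest center beats all others by at least $\gamma$ in squared distance.

**Theorem 2.1 (Reprogramming).** Let $\tau$ be generic. Consider a program with $n_0$ centers in total. Suppose its centers and values have norm at most $B$, where $B\ge\max\{2,L,n_0\}$. Let $0<\gamma\le1$ and $L_p\ge(B/\gamma)^C$. Then there is an $(n_0+4(s-1)hD)$-tuned prompt $P$ such that, for all $X\in[0,1]^{d\times L}$:

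1. $\|\tau_P(X)-\theta\|_{\max}\le CB$.
2. If the program has margin $\gamma$ on $X$, then $\|\tau_P(X)-\theta-\operatorname{out}(X)\|_{\max}\le\gamma$.

Moreover $\|P\|_{\max}\le CL_p$, and each lookup value enters only its own column of $P$, affinely.

*Proof.* See Appendix C. ∎

### 2.3 A Program for Contextual Mapping

For $\mathcal X\subset[0,1]^{d\times L}$, let
$$\mathcal Z=\{X_{:,k}+(k-1)\mathbf 1: X\in\mathcal X,\ 1\le k\le L\}$$
be its set of tokens. Suppose $\mathcal Z$ is partitioned into *cells*. The *class* $\omega(X,k)$ is the pair consisting of the cell of token $k$ and the empirical distribution of the cells of the input tokens visible from $k$. Let $\Omega$ be the set of classes that occur.

**Lemma 2.1 (Contextual Lookup).** Let $\tau$ be generic, let $\mu$ be a probability measure on a compact set $\mathcal X\subset[0,1]^{d\times L}$, and let $0<\delta,\eta\le1/2$. There is a partition of $\mathcal Z$ into cells of max-norm diameter at most $\delta$, with at most $C\delta^{-d}$ cells occurring at each position, for which the following holds. For every $Y\in[-1,2]^{d\times\Omega}$ there is a program such that:

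(a) $\|\operatorname{out}(X)_{:,k}-Y_{\omega(X,k)}\|\le C\delta$ for all $X\in\mathcal X$ and all $k$. The error is zero if all cells are single points.

(b) There are at most $((m+m')h+1)|\Omega|+hD$ centers. Centers and values have norm at most $(2L|\Omega|)^C$.

(c) The program has margin $\eta\delta^2/(CL)$ outside a set of $\mu$-measure at most $\eta$.

(d) Only the values of the decoding heads depend on $Y$. Each is an affine function of one column of $Y$.

*Proof Sketch.* The quantizing stage determines the cell, and head $t$ attaches a large random tag to it. After erasing and averaging, the leading part of a token's state identifies its class. The decoding stage then moves the token to its target. Appendix D gives the details. ∎

### 2.4 Universality of Prompt Tuning

**Theorem 2.2 (Generic Universality).** Let $\tau$ be generic. For all $L\ge1$, $\Lambda>0$ and $1\le\alpha<\infty$ there is $C'$ with the following property. If $0<\epsilon\le1/2$ and $L_p\ge\epsilon^{-C'}$, then every $f\in\mathcal F_\Lambda$ has an $n$-tuned prompt $P$ with
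$$d_\alpha(\tau_P-\theta,\,f)\le\epsilon,\qquad n\le C'\epsilon^{-L\max\{d,\alpha\}} .$$
In particular, $n=O(\epsilon^{-dL})$ for $\alpha\le d$, which always includes $\alpha=1$ and $\alpha=2$.

*Proof Sketch.* Outside a small set, the class determines the position and the visible input to within $\delta$. We assign each class a sample of $f$ and apply Lemma 2.1 and Theorem 2.1. See Appendix E.1. ∎

**Remark 2.1 (Two Ways to Apply the Shift).** One can subtract $\theta$ from the last bias $b_D^{(2)}$. This gives $\epsilon$-universality in the sense of Hu et al. (2025), with only $d$ parameters of the network depending on $\epsilon$ and $L$. Alternatively, one can change no weight and read each output relative to the output at the last prompt position. Theorems 2.2 and 2.3(i) hold for this readout with one more prompt token (Appendix E.3).

### 2.5 Memory Capacity of Prompt Tuning

**Theorem 2.3 (Exact Memorization).** Let $\tau$ be generic, and let $X^{(1)},\dots,X^{(N)}\in[0,1)^{d\times L}$ be distinct. Let $0<\delta_0\le1$ be a lower bound on the max-norm distance between distinct points of their token set $\mathcal Z$.

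(i) Let $Y^{(1)},\dots,Y^{(N)}\in[0,1]^{d\times L}$ be labels. In the masked model, assume that inputs with the same first $k$ columns have the same $k$-th label column. For every $L_p\ge(2NL/\delta_0)^C$ there is an $n$-tuned prompt with
$$\tau_P(X^{(i)})-\theta=Y^{(i)}\quad\text{for all }i,\qquad n\le((m+m')h+1)NL+4shD .$$

(ii) In the unmasked model, the label tuples that can be fitted with fewer than $NL$ tuned tokens, at any prompt length, form a null set.

For the standard shape, the upper bound is $(3h+1)NL+4dD$.

*Proof Sketch.* Lemma 2.1 and Theorem 2.1 fit a whole box of labels approximately. Brouwer's theorem removes the remaining error. Part (ii) counts dimensions. See Appendix E.2. ∎

The next result shows that the shift, and some lower bound on the depth, are needed in any statement about almost all weights.

**Proposition 2.1 (Obstructions).**

(i) If $r\ge2d$, then on a nonempty open set of weights, $d_\alpha(\tau_P,f)\ge1$ for all $P$ and all $f\in\mathcal F_\Lambda$.

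(ii) If $D(hs+r)<d$, then no choice of weights is universal, even with arbitrary shifts.

*Proof.* See Appendix E.4. ∎

## 3 Efficiency of Prompt Tuning

A generic network contains no list of targets, so the prompt must carry the whole task. It does so with little waste.

**Theorem 3.1 (Explicit Prompts of Nearly Optimal Bit Length).** In Theorem 2.2, let $\alpha\le d$ and $L_p=\lceil\epsilon^{-C'}\rceil$. As $\epsilon\to0$, the following hold.

(i) Each tuned token is either independent of $f$ or a fixed affine function of $f$ at one fixed sample point. After preprocessing that does not involve $f$, the prompt therefore costs $O(\epsilon^{-dL})$ evaluations of $f$ and arithmetic operations.

(ii) The tuned tokens can be rounded to $O(\epsilon^{-dL}\log(1/\epsilon))$ bits in total while keeping the error at most $2\epsilon$.

(iii) Any encoding of $\mathcal F_\Lambda$ with error at most $2\epsilon$ needs at least $\epsilon^{-dL}/C'$ bits.

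*Proof.* See Appendix E.5. Part (iii) is the classical entropy bound, included for comparison. ∎

Part (iii) applies equally to full fine-tuning of a network of any size. On the Lipschitz class, no adaptation method can save more than a logarithmic factor in task-specific bits over prompting a generic frozen transformer.

## 4 Discussion and Concluding Remarks

In this model, prompt universality belongs to the architecture and requires no pretraining. Within one layer, a prompt cannot change the relative attention among input tokens (Petrov et al., 2024b; Hu et al., 2025). That restriction does not survive a few layers. Earlier heads can rewrite the input tokens, and with them the attention pattern of a later head.

Our tokens have norm of order $L_p$, so the theorems are consistent with the bounded-norm limitations of Wang et al. (2023) and Meyer et al. (2025). Taken together, these results show that, up to the output shift, it is the bound on token norms that limits a generic deep network of admissible shape.

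# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Prompting Designed Transformers.** Besides the works compared in Section 2, Nakada et al. (2025) design a transformer whose prompts emulate ReLU networks. Yu et al. (2026) study the power and hardness of discrete prompts.

**Generic Weights.** The closest result is due to Hsu and Lai (2026). They solve linear systems for prompt tokens so that one generic attention layer performs kernel regression on a single query token. Their theorem needs neither a shift nor padding. Our lookup for a single head uses the same mechanism, which also underlies the control points of Petrov et al. (2024a). The new difficulties here are to control many layers with one prompt and to process inputs whose dimension $dL$ is arbitrarily larger than the width. Liu et al. (2026) show that a sufficiently wide generic transformer simulates smaller ones when its input embedding is tuned.

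**Other Borrowed Ideas.** The plan of quantizing, computing a contextual mapping and looking up the answer comes from Yun et al. (2020), and was sharpened by Kajitsuka and Sato (2024). Identifying a context by averaging tags follows Zaheer et al. (2017) and Kajitsuka and Sato (2025). Making ReLUs affine by a large translation is standard (Hanin and Sellke, 2017). Our shields resemble attention sinks (Xiao et al., 2024).

### A.2 Limitations

We do not cover layer normalization. The proof uses the growth of the positional encoding, and it does not cover bounded or rotary encodings.

Our optimal bounds count tuned tokens. The total length is only shown to be polynomial, with a large exponent. The fixed tokens serve to move the input to a late position, so one of them suffices if position indices can be assigned freely.

The constants depend on the weights, and we do not estimate them. We make no claim about gradient descent. Standard shapes of depth two to six remain open, as do head sizes $s=1$ and $s>d/2$.

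## B Properties of Generic Weights

The null set excluded in Section 2.1 is the set on which one of the five lemmas below fails.

**Lemma B.1 (Linearization).** For almost all weights, every $M_\ell$ is invertible, and there are vectors $\hat b_\ell$ such that
$$F_\ell(M_\ell y)=M_{\ell+1}(y+\hat b_\ell)\quad\text{whenever } R\ge C\text{ and }\|y-Ru_{\ell+1}\|\le R/C .$$
Moreover, any property that holds almost surely for independent standard Gaussian *effective* weights holds for almost every $\tau$.

*Proof.* Draw the original weights as independent standard Gaussians, layer by layer. For each diagonal $0/1$ matrix $\chi$, the polynomial $\det(I+W^{(2)}\chi W^{(1)})$ is nonzero. So every $M_\ell$ is almost surely invertible.

Given the earlier layers, the effective weights of layer $\ell$ are an invertible linear image of its attention weights, and hence have a density. Their joint law over all layers is therefore absolutely continuous. This proves the last claim, and it gives $u_{\ell+1}\ne0$ almost surely by induction.

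The matrix $W_\ell^{(1)}$ is independent of $M_\ell u_{\ell+1}$, so no entry of $W^{(1)}_\ell M_\ell u_{\ell+1}$ vanishes. The activation pattern is then $\chi_\ell$ throughout the stated ball, which gives the affine formula. ∎

For the rest of this appendix, the effective weights are independent standard Gaussians and all claims hold almost surely. In particular, each stacked matrix $[K_a;V_a]$ has rank $2s$, and $(q_a)_s\neq0$. Let $\rho_a$ be the first row of $A_a$. The vector $u_\ell$ depends only on the matrices $V$ and $O$ of earlier layers. We use two observations.

**(O1)** Let $\ell\ge2$, and condition on everything except the value matrices of layer $\ell-1$. Then $u_\ell$ is Gaussian on an affine subspace of dimension at least $s\ge2$. So it avoids any line determined by the conditioning.

**(O2)** Condition on everything except the first $s-1$ rows of $Q_a$. Then the rows of $A_a$ are independent and have densities on $u_{\ell(a)}^\perp$. Indeed, row $i$ of $A_a$ is the projection of row $i$ of $Q_a$ onto $u_{\ell(a)}^\perp$ along the last row of $Q_a$.

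**Lemma B.2 (Anchors).** Put $g_a=K_a^\top q_a$. There are vectors $w_a$, one for each head, and a further vector $w_0$, such that $w_c=0$ and:

1. $\langle g_a,w_a\rangle>\langle g_a,w_b\rangle$ for every head $a$ and every $b\ne a$, including $b=0$.
2. In the masked model, $V_aw_0=V_aw_a$ and $\langle g_a,w_0\rangle>\langle g_a,w_b\rangle$ for all distinct heads $a,b$.
3. $A_aw_b\ne0$ whenever $\ell(a)<\ell(b)$ and $b\ne c$.

In addition, the vectors $\nu_i=[K_c;V_c]^+(\Gamma(q_c)^\top e_i;0)$, for $1\le i<s$, satisfy $A_a\nu_i\ne0$ whenever $\ell(a)<\ell(c)$.

*Proof.* Given all matrices $Q,V,O$, the $g_a$ are independent nondegenerate Gaussian vectors. Start with $w_0=0$.

In the unmasked model, take $w_b=g_b/\|g_b\|$. The directions are distinct, so property 1 holds by Cauchy–Schwarz.

In the masked model, $Dh+s\le d$, so the $g_a$ and the rows of any one $V_b$ are linearly independent. Choose $w_b\in\ker V_b$ with $\langle g_b,w_b\rangle=1$ and $\langle g_a,w_b\rangle=-1$ for $a\ne b$. This gives properties 1 and 2.

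In both models, now subtract $w_c$ from all the vectors, which preserves these properties. If $\ell(a)<\ell(b)$, then $A_a\neq0$ is independent of $V_b$, so $A_a$ does not vanish on $\ker V_b$. A small perturbation of each $w_b$, $b\ne c$, in a direction from $\ker V_b$ therefore gives property 3.

Finally, $A_a$ and $q_c$ are independent of $[K_c;V_c]$. By rotation invariance, the nonzero vector $\nu_i$ has a uniformly distributed direction given them. ∎

**Lemma B.3 (Reading All Coordinates).** In each of the quantizing and erasing stages, there are integers $0\le k_a<s$ such that the first $k_a$ rows of the matrices $A_a$ together form a basis of $\mathbb R^d$. Also, $\rho_tO_ae_1\ne0$ for every quantizing head $a$.

*Proof.* Select $\min\{h(s-1),d-1\}$ rows in the first layer of the stage. Fill the following layers in order until $d$ rows are selected. The definition of $m$ makes this possible.

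Add the rows one at a time. Let $S$ be the span of the previous rows, so that $\dim S<d$. By (O2), a new row in layer $\ell$ lies outside $S$ unless $S=u_\ell^\perp$. In the first layer this cannot happen, because $\dim S\le d-2$. In a later layer, $S$ contains a nonzero row $\rho$ from layer $\ell-1$, and
$$\rho u_\ell=\sum_{\ell(a)=\ell-1}\rho\, O_aV_au_{\ell-1}\ne0,$$
because these $O_a$ are independent of $\rho$ and of the nonzero vectors $V_au_{\ell-1}$. So again $S\ne u_\ell^\perp$.

For the last claim, (O1) shows that $O_ae_1$ is not parallel to $u_{m+1}$. Now apply (O2) to $\rho_t$. ∎

We write $A'_a$ for the matrix of the first $k_a$ rows of $A_a$.

**Lemma B.4 (Erasing the Keys).** There are matrices $T_a\in\mathbb R^{s\times(s-1)}$ for the erasing heads such that
$$\Pi=\Pi_{2m+1}\cdots\Pi_{m+2},\qquad \Pi_\ell=I+\sum_{\ell(a)=\ell}O_aT_aA_a,$$
satisfies $K_c\Pi=0$ and $p:=\Pi O_te_1\ne0$.

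If the $A_a$ are replaced by sufficiently close matrices $\bar A_a$, there are $\bar T_a=T_a+O(\max_b\|\bar A_b-A_b\|)$ for which the corresponding product satisfies $K_c\bar\Pi=0$ exactly.

*Proof.* By Lemma B.3, $K_c=\sum_aS_aA_a'$ for unique $S_a\in\mathbb R^{s\times k_a}$, where $a$ runs over the erasing heads. Given the layers before $\ell(c)$, the map $K_c\mapsto(S_a)$ is a linear bijection and preserves null sets. By Fubini's theorem, we may treat the $S_a$ as independent Gaussians drawn before those layers.

Put
$$K^{(\ell)}=\sum_{\ell(a)\le\ell}S_aA'_a,\qquad k^{(\ell)}=\sum_{\ell(a)\le \ell}k_a,$$
again summing over erasing heads. The selected rows are independent, so the column space of $K^{(\ell)}$ is the sum of the column spaces of these $S_a$. Its dimension is $\min\{s,k^{(\ell)}\}$.

For $a$ in layer $\ell$, the matrix $O_a$ is independent of $K^{(\ell)}$ and has $s$ columns. So $K^{(\ell)}O_a$ has the same column space as $K^{(\ell)}$. Define
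$$T_a=-(K^{(\ell)}O_a)^+[S_a,0].$$
Then $K^{(\ell)}O_aT_aA_a=-S_aA'_a$, and hence $K^{(\ell)}\Pi_\ell=K^{(\ell-1)}$. Since $K^{(2m+1)}=K_c$ and $K^{(m+1)}=0$, we get $K_c\Pi=0$.

Every rank used here is the largest possible, so it persists when the $A_a$ are perturbed. The pseudoinverse is smooth on matrices of constant rank. The same formulas therefore give the $\bar T_a$.

It remains to show $p\ne0$. Let $x$ be the image of $O_te_1$ under the factors before $\Pi_\ell$, and assume inductively that $x\neq0$. The vector $x$ is independent of the matrices $O_a$ of layer $\ell$. Split each of these as $O'_a+O''_a$, where the columns of $O''_a$ are the orthogonal projections onto $\ker K^{(\ell)}\ne\{0\}$. The two parts are conditionally independent, and $T_a$ does not depend on $O''_a$.

If all $T_aA_ax$ vanish, then $\Pi_\ell x=x\ne0$. Otherwise some term $O''_aT_aA_ax$ is, given everything but $O_a''$, a nondegenerate Gaussian on $\ker K^{(\ell)}$. So $\Pi_\ell x\ne0$ in this case too. ∎

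Next select $d$ columns from the matrices $O_a$ of the decoding heads, filling the layers in order. They form a basis, and every decoding layer contributes to it. Let $U_a\in\mathbb R^{s\times d}$ extract the coordinates that belong to head $a$, with zero rows for unselected columns. Then $\sum_aO_aU_a=I$. For a decoding layer $\ell$, put
$$\Xi_\ell=\sum_{\ell(a)\ge\ell}O_aU_a,\qquad\text{and let}\quad p'=O_cV_cp .$$

**Lemma B.5 (Separating Token from Context).** For each decoding head $a$, let $\varphi_a=\rho_a\Xi_{\ell(a)}p$ and $\varphi'_a=\rho_a\Xi_{\ell(a)}p'$. Then $\varphi'_a\ne0$, and
$$|\varphi_a+\varphi_a'\,i/j|\ge 1/(Cj^3)\quad\text{for all integers } i \text{ and } j\ge1 .$$

*Proof.* Let $\ell=\ell(a)$. The vector $p$ depends only on $K_c$ and the layers before $\ell(c)$. The kernel of $\Xi_\ell$ is spanned by fewer than $d$ Gaussian vectors independent of $p$, so $\Xi_\ell p\ne0$. This vector does not depend on the value matrices of layer $\ell-1$. By (O1) it is not parallel to $u_\ell$, and then (O2) gives $\varphi_a\ne0$.

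Since $K_cp=0\ne K_cu_{\ell(c)}$, the vectors $p$ and $u_{\ell(c)}$ are linearly independent. So are their images under $V_c$, because $s\ge2$. Condition on all weights other than $O_c$, and also on $O_cV_cu_{\ell(c)}$. This fixes $\varphi_a$ and the nonzero row $\rho_a\Xi_\ell$, while $p'$ still has a density on $\mathbb R^d$. Hence $\varphi_a'\ne0$, and $\varphi_a/\varphi'_a$ has a density.

By the Borel–Cantelli lemma, almost every real $x$ satisfies $\inf_{i,j}j^3|x+i/j|>0$. Apply this to $x=\varphi_a/\varphi_a'$. ∎

## C Proof of Theorem 2.1

Put $R=L_p$ and $\lambda=R^{1/10}$. In this appendix, $O(\cdot)$ hides constants depending on $\tau$, and $\tilde O(\cdot)$ also hides fixed powers of $B/\gamma$. The hypothesis on $L_p$ makes $\lambda$ larger than any fixed power of $B/\gamma$ that we need. A quantity is *negligible* if it is at most $\lambda^Ce^{-\sqrt\lambda}$.

### C.1 Construction of the Prompt

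Write a hidden vector before layer $\ell$ as $M_\ell y$, and call $y$ its *state*. Attention acts on states through the effective weights. Define reference points and the shift by
$$\zeta_1=R\mathbf 1,\qquad \zeta_{\ell+1}=\zeta_\ell+\sum_{\ell(a)=\ell}O_aV_a(\zeta_\ell+\lambda^8w_a)+\hat b_\ell,\qquad \theta=M_{D+1}\zeta_{D+1}.$$
By induction, $\zeta_\ell=Ru_\ell+O(\lambda^8)$. Put
$$\bar q_a=Q_a\zeta_{\ell(a)},\qquad \bar A_a=\Gamma(\bar q_a)Q_a=A_a+O(\lambda^{-2}).$$
Lemma B.4 supplies $\bar T_a=T_a+O(\lambda^{-2})$ with $K_c\bar\Pi=0$.

**Groups.** Each token belongs to a *group* $b$, which is either a head or $0$. We write its state before layer $\ell$ as
$$y=\zeta_\ell+\lambda^8w_b+z,$$
and call $z$ its *local state*. The input tokens belong to group $c$. Since $w_c=0$, their initial local states are $X_{:,k}+(k-1)\mathbf 1$, as in the program. We can give a prompt token any initial state by subtracting its positional encoding.

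**Tables.** An *entry* for head $a$ is a triple $(\kappa,\beta,v)\in\mathbb R^{s-1}\times\mathbb R\times\mathbb R^s$. We realize it as a prompt token in group $a$, whose local state is the least-norm solution of
$$K_az=\Gamma(\bar q_a)^\top\kappa+\frac{\beta}{(\bar q_a)_s}e_s,\qquad V_az=v. \tag{C.1}$$
This system is solvable because $[K_a;V_a]$ has rank $2s$. The *table* of head $a$ consists of the following entries.

- Every head has the *shields* $(\pm\lambda^6e_i,\,-\lambda^9,\,0)$ for $1\le i<s$.
- A lookup head also has $(2\lambda\kappa_i,\,-\lambda\|\kappa_i\|^2,\,v_i)$ for each center $\kappa_i$.
- A linear head also has $\pm(\lambda^{-6}e_i,\,0,\,(s-1)\lambda^6\bar T_ae_i)$ for $1\le i<s$.

The default prompt consists of *fillers*, which are tokens of group $0$ with local state zero. To form $P$, replace its last columns by the tables, ordered by layer. This changes at most $n_0+4(s-1)hD<R$ columns, so the first token remains a filler. The claims about $\|P\|_{\max}$ and affine dependence follow directly.

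### C.2 Analysis of the Forward Pass

Fix $X$. We prove by induction that the following hold before layer $\ell$, for $1\le\ell\le D+1$.

- **(I1)** Every local state is $O(\lambda^6)$.
- **(I2)** Every token of a table $b$ with $\ell(b)\ge\ell$ has its initial local state, up to negligible error.
- **(I3)** The local states of the input are $O(B)$. If the program has margin $\gamma$ on $X$, they are within $\tilde O(\lambda^{-2})$ of the program's states.

All three hold for $\ell=1$. Assume they hold up to layer $\ell$, and let $a$ be a head of that layer.

**Step 1: each head attends to its own group.** By (I1), every query of head $a$ equals $Rq_a+O(\lambda^8)$. For any query, the logits of two tokens from groups $b$ and $b'$ therefore differ by
$$\lambda^{18}\langle g_a,w_b-w_{b'}\rangle+O(\lambda^{16}).$$
There are at most $2\lambda^{10}$ tokens. By Lemma B.2(1), a token that sees any member of group $a$ puts all but negligible attention on that group.

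In the masked model, a token may see no member of group $a$. It still sees a filler. By Lemma B.2(2), it then puts all but negligible attention on fillers, and $V_aw_0=V_aw_a$.

In both cases the head returns $V_a(\zeta_\ell+\lambda^8w_a)+\psi_a$. Up to negligible error, $\psi_a$ is the softmax average of $V_az_j$ over the visible members of the attended group. In particular, $\psi_a=O(\lambda^6)$.

All states after attention are thus $Ru_{\ell+1}+O(\lambda^8)$, so Lemma B.1 applies to the feed-forward map. By the definition of $\zeta_{\ell+1}$, the whole layer changes local states by
$$z\mapsto z+\sum_{\ell(a)=\ell}O_a\psi_a. \tag{C.2}$$
This proves (I1) for the next layer.

**Step 2: scores within a group.** Let the querying token have state $\zeta_\ell+\xi$, where $\xi=O(\lambda^8)$. After dropping a term common to group $a$, a member with local state $z_j$ has score $\langle K_az_j,\bar q_a+Q_a\xi\rangle$. By (C.1), (I2) and $\Gamma(\bar q_a)\bar q_a=0$, the score of an entry is
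$$\langle\kappa,\bar A_a\xi\rangle+\beta\Big(1+\frac{(Q_a\xi)_s}{(\bar q_a)_s}\Big)=\langle\kappa,\bar A_a\xi\rangle+\beta\big(1+O(\lambda^{-2})\big), \tag{C.3}$$
up to negligible error. Its value is $v$, also up to negligible error.

**Step 3: the input follows the program.** Let the query come from an input token, so that $\xi=z=O(B)$. Every shield has score at most $\tilde O(\lambda^6)-\lambda^9/2$. In each case below, the other members of the group have scores of size $\tilde O(\lambda)$. The shields therefore receive negligible attention.

*Lookup heads.* Up to negligible error, $\psi_a$ is a convex combination of the values, so it is $O(B)$. Suppose the margin condition holds, and let $z^*$ be the program's state. By (C.3) and (I3), entry $i$ has score
$$\lambda\big(\|A_az^*\|^2-\|A_az^*-\kappa_i\|^2\big)+\tilde O(\lambda^{-1}).$$
The nearest center wins by at least $\lambda\gamma/2\ge\sqrt\lambda$. So $\psi_a$ equals its value up to negligible error.

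*Linear heads.* Put $x=\bar A_az$. Up to negligible error,
$$\psi_a=\frac{(s-1)\lambda^6\sum_i\sinh(\lambda^{-6}x_i)\,\bar T_ae_i}{\sum_i\cosh(\lambda^{-6}x_i)}=\bar T_a\bar A_az+\tilde O(\lambda^{-12}). \tag{C.4}$$
This is $O(B)$, and it is within $\tilde O(\lambda^{-2})$ of $T_aA_az$.

*The averaging head.* Equation (C.4) holds throughout the erasing stage, with or without a margin. If an input token entered that stage with actual local state $z^\circ$, it left with $\bar\Pi z^\circ+\tilde O(\lambda^{-12})$. Since $K_c\bar\Pi=0$, every input token now satisfies $K_cz_j=\tilde O(\lambda^{-12})$. All queries are $O(\lambda^{10})$, so
$$\text{every input token has score }\tilde O(\lambda^{-2})\text{ in head }c,\text{ for every query.} \tag{C.5}$$
The attention of an input token is therefore uniform on the visible input tokens, up to factors $1+\tilde O(\lambda^{-2})$. So $\psi_c$ is $O(B)$ and within $\tilde O(\lambda^{-2})$ of the required mean.

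Together with (C.2), these three cases prove (I3).

**Step 4: later tables are preserved.** Let the query come from a token of a table $b$ with $\ell(b)>\ell$. Because the tables are ordered by layer, this token sees all of table $a$, even under the mask.

If $b\ne c$, then $\xi=\lambda^8w_b+O(\lambda^6)$. If $b=c$, the token is a shield, and $\xi=\pm\lambda^6\nu_i+O(\lambda^4)$ by (C.1). In both cases, Lemma B.2 gives
$$\Delta:=\|\bar A_a\xi\|_{\max}\ge\lambda^6/C .$$

By (C.3), some shield of head $a$ has score at least $\lambda^6\Delta-2\lambda^9\ge\lambda^6\Delta/2$. Every member of group $a$ that is not a shield has score at most $\tilde O(\lambda)\Delta$. This follows from (C.3) when $a\ne c$ and from (C.5) when $a=c$. So all but negligible attention falls on shields, whose values are zero. Hence $\psi_a$ is negligible, and (C.2) gives (I2).

This completes the induction. Column $k$ of $\tau_P(X)$ is $M_{D+1}(\zeta_{D+1}+z_k)=\theta+M_{D+1}z_k$. Both estimates in the theorem now follow from (I3). ∎

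## D Proof of Lemma 2.1

Every lookup head not specified below has a single center $0$ with value $0$. A lookup can ignore some rows of $A_a$: give all its centers the coordinate zero in those rows. This does not affect differences of squared distances.

**Step 1: quantizing.** Let $\delta'=\delta/C$, where $C$ is large enough that $\max_a\|A'_ax\|_{\max}\le\delta'$ implies $\|x\|_{\max}\le\delta$. Here $a$ runs over the quantizing heads, and such a $C$ exists by Lemma B.3.

Process the quantizing heads with $k_a\ge1$ in order of layer. For head $a$, tile $\mathbb R^{k_a}$ by a translate of the grid of half-open cubes of side $\delta'$. Keep the $n_a$ cubes that contain $A'_az$ for the current state $z$ of some token of $\mathcal Z$. Their midpoints are the centers, and the half-open cubes break ties.

Number these centers $i=0,\dots,n_a-1$, and give center $i$ the value
$$\frac{iG_a}{\rho_tO_ae_1}\,e_1 .$$
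For the first head, $G_a$ is $G:=1+2\max_{x\in\mathcal Z}|\rho_tx|$. For the head following $a$, it is $n_aG_a$. Thus selecting center $i$ adds $iG_a$ to $\rho_tz$.

Define the cell of a token to be its tuple $(i_a)$ of selected indices. Two tokens $x,x'$ in one cell receive the same increments. Their states therefore always differ by $x-x'$, and $\|A'_a(x-x')\|_{\max}\le\delta'$ for every $a$. So each cell has diameter at most $\delta$.

Fix a position and the indices selected in earlier layers. The possible vectors $A'_az$ then lie in a translate of $A_a'[0,1]^d$, so they meet at most $(C/\delta)^{k_a}$ cubes. Since $\sum_a k_a=d$, at most $C\delta^{-d}$ cells occur at each position.

We still have to choose the translates. Under a uniformly random translate, a given coordinate lies within $\eta\delta'/(2Ld)$ of a cube face with probability $\eta/(Ld)$. For head $a$, choose a translate such that this happens, for some token and coordinate, only on a set of inputs of $\mu$-measure at most $\eta k_a/d$. These sets have total measure at most $\eta$. Outside them, every quantizing lookup has margin $\eta\delta'^2/(Ld)$.

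**Step 2: tagging.** Let $\hat z_k$ be the state of token $k$ after quantizing. By the mixed-radix choice of the $G_a$, the numbers $\sum_ai_aG_a$ of distinct cells differ by at least $G$. The read $\rho_t\hat z_k$ lies within $(G-1)/2$ of the number of its own cell. With these numbers as centers, head $t$ identifies the cell with margin $1$.

Give cell $e$ the value $H\sigma_ee_1$, where $H>0$ and $\sigma_e\in[0,1]$ are chosen below. Consider a token of class $\omega=(e,\pi)$. After erasing and averaging, its state is
$$z=\xi+Hx_\omega,\qquad x_\omega=\sigma_e\,p+\Big(\sum_{e'}\pi_{e'}\sigma_{e'}\Big)p',\qquad \xi=\Pi\hat z_k+O_cV_c\Pi\operatorname*{mean}_{j\text{ visible}}\hat z_j .$$

Each $n_a$ is at most the number of cells, which is at most $|\Omega|$. Hence $\|\xi\|\le B_0:=(2L|\Omega|)^C$, independently of $H$ and $\sigma$.

Within one cell, the states $\hat z$ differ by at most $\delta$ in max norm. Two members of one class share their own cell and their distribution of visible cells. So their vectors $\xi$, and hence their states $z$, differ by at most $C\delta$. They coincide if the cells are single points.

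**Step 3: choosing the tags.** Take a decoding head $a$ and distinct classes $\omega=(e,\pi)$ and $\tilde\omega=(\tilde e,\tilde\pi)$. Then
$$\rho_a\Xi_{\ell(a)}(x_\omega-x_{\tilde\omega})=\varphi_a(\sigma_e-\sigma_{\tilde e})+\varphi'_a\sum_{e'}(\pi_{e'}-\tilde\pi_{e'})\sigma_{e'} \tag{D.1}$$
is a linear form in $\sigma$. Each $\pi_{e'}-\tilde\pi_{e'}$ is a rational number with denominator at most $L^2$.

- If $e\ne\tilde e$, the coefficient of $\sigma_e$ has absolute value at least $1/(CL^6)$, by Lemma B.5.
- If $e=\tilde e$, then $\pi\ne\tilde\pi$, and some coefficient has absolute value at least $|\varphi_a'|/L^2$.

For independent uniform $\sigma_e$, the form (D.1) therefore lies in $[-\Delta,\Delta]$ with probability at most $CL^6\Delta$. Take $\Delta=1/(CL^6|\Omega|^2)$ with a larger $C$. A union bound gives a choice of $\sigma$ for which every form (D.1) exceeds $\Delta$ in absolute value.

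**Step 4: decoding.** Fix one member of each class $\omega$, and let $z_\omega$ be its state before decoding. Put $y_\omega=M_{D+1}^{-1}Y_\omega$. Decoding head $a$ reads only the row $\rho_a$. For each class it has
$$\text{center }\ H\rho_a\Xi_{\ell(a)}x_\omega\qquad\text{and value }\ U_a(y_\omega-z_\omega).$$

Take a token of class $\omega$ that enters the stage with state $z$. Suppose that all decoding heads before layer $\ell$ selected $\omega$. Its state before layer $\ell$ is then
$$z+(I-\Xi_\ell)(y_\omega-z_\omega)=(z-z_\omega)+\Xi_\ell z_\omega+(I-\Xi_\ell)y_\omega=H\,\Xi_\ell x_\omega+O(B_0).$$
So each of its reads in layer $\ell$ lies within $CB_0$ of the center for $\omega$. Distinct centers are at least $H\Delta$ apart. Choose $H=(2CB_0+1)/\Delta$. Then every head of layer $\ell$ selects $\omega$, with margin $1$.

By induction, the final state is $y_\omega+(z-z_\omega)$. By Step 2, this proves (a). The margins found in Steps 1, 2 and 4 prove (c), and the formula for the decoding values proves (d).

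At most $(m+m')h+1$ heads have more than one center, and each has at most $|\Omega|$. All centers and values are bounded by fixed powers of $2L|\Omega|$. This proves (b). ∎

## E Proofs of the Remaining Results

### E.1 Proof of Theorem 2.2

Apply Lemma 2.1 to the whole cube with Lebesgue measure. A class is determined by a position and the cells of the $L$ tokens, so
$$|\Omega|\le L(C\delta^{-d})^L .$$
We may therefore take $B=\delta^{-C'}$ in Theorem 2.1, independently of $\eta$. For each class $\omega$, fix a member $(X',k')$ without reference to $f$, and set $Y_\omega=f(X')_{:,k'}$.

Call $X$ *exceptional* if one of its columns is within $\delta$ of $0$ or of $\mathbf 1$ in max norm. The exceptional inputs have measure at most $2L\delta^d$.

Let $X$ be non-exceptional, and let $(X',k')$ be the chosen member of $\omega(X,k)$. The tokens $X_{:,k}+(k-1)\mathbf 1$ and $X'_{:,k'}+(k'-1)\mathbf 1$ are within $\delta$ of each other. If $k'>k$, this forces $X_{:,k}\ge(1-\delta)\mathbf 1$. If $k'<k$, it forces $X_{:,k}\le\delta\mathbf 1$. Hence $k'=k$.

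The two inputs now have equally many visible tokens, with the same distribution of cells. So their visible tokens can be matched in pairs at distance at most $\delta$. After the positional encoding is added, each row is nondecreasing. Sorting does not increase max-norm distance, so the visible columns of $X$ and $X'$ differ by at most $\delta$, position by position.

The Lipschitz condition, together with causality in the masked model, gives $\|f(X)_{:,k}-Y_{\omega(X,k)}\|\le C'\delta$. By Lemma 2.1(a), $\|\operatorname{out}(X)-f(X)\|_{\max}$ is at most $C'\delta$ for non-exceptional $X$, and at most $C'$ for every $X$.

Apply Theorem 2.1 with $\gamma=\eta\delta^2/(CL)\le\delta$. Use its second estimate where the margin holds and its first estimate elsewhere. This gives
$$d_\alpha(\tau_P-\theta,f)^\alpha\le C'\big(\delta^\alpha+\delta^d+\eta B^\alpha\big).$$
Choose $\eta=(\delta/B)^\alpha$ and $\delta=\epsilon^{\max\{1,\alpha/d\}}/C'$, with $C'$ large enough that the error is at most $\epsilon$. Then $n\le C'\delta^{-dL}$, which is the stated bound. The required length $(B/\gamma)^C$ is at most a fixed power of $1/\epsilon$. ∎

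### E.2 Proof of Theorem 2.3

(i) Apply Lemma 2.1 to the uniform measure on the inputs, with $\delta=\delta_0/2$ and $\eta=1/(2N)$. The cells are single points, the margin holds on every input, and $|\Omega|\le NL$.

The cubes $[0,1)^d+(k-1)\mathbf 1$ are disjoint. So a class determines the position and all visible columns. It follows that the labels define a matrix $Y^*\in[0,1]^{d\times\Omega}$. It also follows that, under any prompt, the transformer's output is the same on all members of a class.

For $Y\in[-1,2]^{d\times\Omega}$, let $P(Y)$ be the prompt given by Lemma 2.1 and Theorem 2.1. One choice of $B$ and $\gamma$ serves all $Y$, and $B/\gamma\le(2NL/\delta_0)^C$. The number of tuned tokens is at most the stated bound.

Let $\Phi(Y)\in\mathbb R^{d\times\Omega}$ list the outputs of $\tau_{P(Y)}-\theta$ on the classes. The map $\Phi$ is continuous because $P(Y)$ is affine in $Y$. It also satisfies $\|\Phi(Y)-Y\|_{\max}\le\gamma\le1$. Hence
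$$Y\mapsto Y^*+Y-\Phi(Y)$$
maps the box $[-1,2]^{d\times\Omega}$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(Y)=Y^*$.

(ii) Fix $L_p$ and $n<NL$. The shifted outputs on the dataset are a locally Lipschitz function from $\mathbb R^{dn}$ to $\mathbb R^{dLN}$, so its image is null. Take the countable union over $L_p$ and $n$. ∎

### E.3 The Relative Readout in Remark 2.1

Put $x_0=\frac12\mathbf 1$. Replace each input $X$ by $[x_0,X]$ and each target $Y$ by $[0,Y]$. Theorem 2.3(i) applies directly to the new dataset.

For Theorem 2.2, repeat Appendix E.1 on $\mathcal X=\{x_0\}\times[0,1]^{d\times L}$, with Lebesgue measure on the second factor. The column $x_0$ occupies one cell and never makes an input exceptional when $\delta<1/2$. So all the bounds are unchanged up to constants.

Now regard $x_0$ as the last prompt token. Its output equals $\theta$, exactly in the first case and up to $\epsilon$ in $d_\alpha$ in the second. Subtracting this output removes the shift. In the second case it multiplies the error by at most $1+L^{1/\alpha}$, which we absorb by rescaling $\epsilon$. ∎

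### E.4 Proof of Proposition 2.1

(i) With $2d$ neurons, we can make the first coordinate of $F_D(z)$ equal to
$$z_1+2\sum_i\big(\operatorname{ReLU}(z_i)+\operatorname{ReLU}(-z_i)\big)+3\ \ge\ \|z\|_1+3 .$$
A small enough perturbation of the weights changes this by at most $\|z\|_1+1$, uniformly in $z$. On the resulting open set, every output token has first coordinate at least $2$. Every target has first coordinate at most $1$.

(ii) The matrices $W_O^a$ and $W^{(2)}_\ell$ have fewer than $d$ columns in total. Let $x\ne0$ be orthogonal to all of them. Then $\langle x,\tau_P(X)_{:,1}\rangle$ equals $\langle x,X_{:,1}\rangle$ plus a constant. The distance from $\tau_P$ to any constant function is therefore bounded below by a positive number independent of $P$. ∎

### E.5 Proof of Theorem 3.1

(i) In Appendix E.1, the function $f$ enters only through the samples $Y_\omega$. Apply Lemma 2.1(d) and the last sentence of Theorem 2.1.

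(ii) Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On sequences with entries $O(L_p)$, a layer therefore has outputs $O(L_p)$ and is $O(L_p^2)$-Lipschitz in max norm. So $\tau$ is $O(L_p^{2D})$-Lipschitz there.

Round the tuned entries to multiples of $\epsilon/(C'L_p^{2D})$. This adds at most $\epsilon$ to the error. Since the entries are $O(L_p)$, each takes $O(\log(1/\epsilon))$ bits.

(iii) We use the packing argument that goes back to Kolmogorov and Tikhomirov (1959). Divide the cube into $j^{dL}$ equal subcubes. On any subset of them, place tents of height $1/(C'j)$ in one entry of the last output column, and set all other entries to zero. The resulting functions lie in $\mathcal F_\Lambda$, in both the unmasked and the masked model.

A greedy choice gives at least $2^{j^{dL}/C'}$ subsets, any two of which differ on at least a quarter of the subcubes. The corresponding functions are at pairwise distance at least $1/(C'j)$. This exceeds $4\epsilon$ when $j$ is a small enough constant times $1/\epsilon$. These functions must then all have different encodings, which requires at least $\epsilon^{-dL}/C'$ bits. ∎
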